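# A Short Proof that SampleSearch Samples the Backtrack-free Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogate and Dechter showed that, on a satisfiable cnf formula with a fixed variable ordering, the output of SampleSearch follows the backtrack-free distribution. We give a simpler proof. When all coins are tossed in advance, the output is the only solution that agrees with the coins wherever it has a choice, and the theorem follows by multiplying the probabilities of those coins. The argument also covers solvers with clause learning and restarts, provided that they branch in the fixed order, infer only implied literals and keep their coins throughout a run. A three-variable example shows that tossing again after a restart can change the distribution.

## Introduction

This paper concerns *SampleSearch*, a randomized backtracking algorithm used to estimate the number of solutions of a Boolean formula. The estimate weights each generated solution by the reciprocal of its probability, so this probability has to be known. The main theorem of (Gogate & Dechter 2007) identifies it as the *backtrack-free distribution*. A later treatment for graphical models appears in (Gogate & Dechter 2011).

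The original proof factors the unknown output distribution into conditionals and determines them in three cases, each time following the search through its possible continuations. It also relies implicitly on the fact that conditioning on a prefix of the *final* output does not bias the draw made at that prefix *during* the search. This is true for DPLL, but it is not a consequence of completeness alone (see Example 2).

We avoid both the cases and the conditioning. With the random choices fixed, we observe that the output has a simple property which no other solution has. Probability enters once, as a product over independent coins.

The ingredients are known. Fixing the random choices is the principle of deferred decisions (Motwani & Raghavan 1995). Fixing a solution and asking which random bits must agree with it is the method that (Paturi, Pudlák, & Zane 1999) apply to an algorithm without backtracking. Our deterministic observation is a form of the fact that DPLL with ordered branching finds a lexicographically optimal solution, used for instance by (Giunchiglia & Maratea 2006). For a single variable with many values, (Lipkin *et al.* 2025) use the related fact that rejected draws have no effect on the distribution of the first accepted one. Our contribution is to combine the first three ideas into a proof of the theorem, which we have not seen done before.

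## Background

Let $F$ be a satisfiable cnf formula over the ordered variables $O=\langle X_1,\ldots,X_n\rangle$, and let $\mathbf{S}\subseteq\{0,1\}^n$ be its set of solutions. We write $\mathbf{x}_{<i}$ for the prefix $(x_1,\ldots,x_{i-1})$ of an assignment $\mathbf{x}$. A prefix is *extendable* if some solution begins with it. The proposal distribution $Q(\mathbf{x})=\prod_{i=1}^n Q_i(x_i|\mathbf{x}_{<i})$ is given by an arbitrary distribution $Q_i(\cdot|\mathbf{u})$ on $\{0,1\}$ for each prefix $\mathbf{u}$ of length $i-1$.

### The SampleSearch Scheme

*SampleSearch* is the DPLL procedure (Davis, Logemann, & Loveland 1962), with $Q$ choosing which value to try first.

**Algorithm 1** *SampleSearch* $SS(F,Q,O)$

1. Apply unit propagation, and fail if it produces an empty clause.
2. If every variable has a value, return the assignment.
3. Let $X_i$ be the first unassigned variable in $O$, and let $\mathbf{u}$ be the values of $X_1,\ldots,X_{i-1}$.
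4. Draw a bit $c(\mathbf{u})$ from $Q_i(\cdot|\mathbf{u})$.
5. Recurse with $X_i=c(\mathbf{u})$. Only if this fails, recurse with $X_i=1-c(\mathbf{u})$. Return the result of the last call made.

We use two standard properties of DPLL. First, unit propagation assigns only values implied by the current formula. Second, a call returns a solution of its formula if there is one, and fails otherwise. The second follows by induction on the number of unassigned variables, because propagation preserves the solutions and Step 5 splits them in two.

We call $c(\mathbf{u})$ the *coin* at $\mathbf{u}$. A run tosses each coin at most once, since a nested call has a longer prefix, and calls under opposite branches have different prefixes. We may therefore toss the coins of all prefixes independently before the run, and let Step 4 look them up.

## Analysis

We first recall the distribution defined in (Gogate & Dechter 2007).

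**Definition 1 (The Backtrack-free distribution).** Set $Q^F(\mathbf{x})=\prod_{i=1}^n Q_i^F(x_i|\mathbf{x}_{<i})$, where

$$
Q_i^F(x_i|\mathbf{x}_{<i})=
\begin{cases}
0 & \text{if } (\mathbf{x}_{<i},x_i) \text{ is not extendable,}\\
1 & \text{if } (\mathbf{x}_{<i},x_i) \text{ is extendable and } (\mathbf{x}_{<i},1-x_i) \text{ is not,}\\
Q_i(x_i|\mathbf{x}_{<i}) & \text{if both are extendable.}
\end{cases}
$$

Call $i$ a *fork* of a solution $\mathbf{x}$ if both $(\mathbf{x}_{<i},0)$ and $(\mathbf{x}_{<i},1)$ are extendable. The definition then says that $Q^F$ vanishes outside $\mathbf{S}$ and that, for $\mathbf{x}\in\mathbf{S}$,

$$
Q^F(\mathbf{x})=\prod_{i \text{ a fork of } \mathbf{x}} Q_i(x_i|\mathbf{x}_{<i}).
$$

**THEOREM 1.** *For every satisfiable cnf formula $F$, ordering $O$ and proposal $Q$, the output $\mathbf{y}$ of SampleSearch has distribution $Q^F$.*

*Proof.* Say that a solution $\mathbf{x}$ *obeys* if $x_i=c(\mathbf{x}_{<i})$ at each of its forks $i$.

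*The output obeys.* Let $i$ be a fork of $\mathbf{y}$. On the path to $\mathbf{y}$, only earlier variables are branched on before $X_i$ is set, and both values of $X_i$ extend $\mathbf{y}_{<i}$ to a solution. So propagation cannot set $X_i$, and the first value tried, $c(\mathbf{y}_{<i})$, cannot fail.

*No other solution obeys.* If a solution $\mathbf{x}$ first differs from $\mathbf{y}$ at $i$, then $i$ is a fork of both, and $x_i\neq y_i=c(\mathbf{y}_{<i})=c(\mathbf{x}_{<i})$.

The output is always a solution and the coins are independent, so for each $\mathbf{x}\in\mathbf{S}$,

$$
\mathbf{Pr}(\mathbf{y}=\mathbf{x})=\mathbf{Pr}(\mathbf{x}\text{ obeys})=\prod_{i \text{ a fork of } \mathbf{x}} Q_i(x_i|\mathbf{x}_{<i})=Q^F(\mathbf{x}). \qquad\square
$$

Runs with independent coins thus give i.i.d. samples from $Q^F$. If $Q$ is positive on $\mathbf{S}$, then so is $Q^F$, and we recover the unbiasedness of the counting estimator:

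$$
\mathbb{E}\left(\frac{1}{Q^F(\mathbf{y})}\right)=\sum_{\mathbf{x}\in\mathbf{S}}\frac{Q^F(\mathbf{x})}{Q^F(\mathbf{x})}=|\mathbf{S}|.
$$

**Example 1.** Let $F=(\neg X_1\vee\neg X_2\vee X_3)\wedge(\neg X_1\vee\neg X_2\vee\neg X_3)$ and let $Q$ be uniform. The four solutions with $x_1=0$ have forks $1,2,3$, so each has probability $1/8$. The two solutions with $x_1=1$ have forks $1,3$, so each has probability $1/4$.

### Replacing DPLL by Other Solvers

(Gogate & Dechter 2007) state as a corollary that any systematic solver may replace DPLL, given a static variable ordering and a value ordering based on $Q$. Our proof yields a precise version of this statement, because it needs only that the output is a solution and obeys.

Consider a solver that stores its current partial assignment as a stack of literals on distinct variables. It may pop literals at any time, which allows backjumps and restarts. The coins are tossed as above and stay fixed during a run.

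**Corollary 1.** *Suppose that the solver always halts with a full solution of $F$ on its stack, and that every literal it pushes is either*

*(a) a decision, which gives the first unassigned variable the value $c(\mathbf{u})$, where $\mathbf{u}$ is the current assignment to the earlier variables, or*

*(b) a logical consequence of $F$ and the literals beneath it.*

*Then runs with independent coins give i.i.d. samples from $Q^F$, even if learned clauses are kept between runs.*

*Proof.* Let $i$ be a fork of the output $\mathbf{y}$. In the final stack, the decisions beneath $X_i$ were made while $X_i$ was unassigned, so they belong to $\mathbf{y}_{<i}$. By (b), $F\wedge\mathbf{y}_{<i}$ then implies every literal beneath $X_i$. It does not imply $X_i=y_i$, because $i$ is a fork. Hence that literal is a decision, and $y_i=c(\mathbf{y}_{<i})$.

So $\mathbf{y}$ obeys, and the rest of the proof of Theorem 1 applies unchanged. As the only obeying solution, $\mathbf{y}$ depends only on the coins of its own run, which gives independence. $\square$

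No exponential table of coins is needed, since the proof uses independence only among the $n$ coins along a single assignment. It suffices to draw independent uniform numbers $p_1,\ldots,p_n\in[0,1)$ once per run and, for $\mathbf{u}$ of length $i-1$, to set $c(\mathbf{u})=0$ exactly when $p_i<Q_i(0|\mathbf{u})$.

The requirement that the coins stay fixed cannot be dropped.

**Example 2.** Take $F$ and $Q$ from Example 1. With probability $1/4$, the solver decides $X_1=X_2=1$ and meets a conflict. Suppose that it then learns $\neg X_1\vee\neg X_2$, restarts and tosses new coins. No second conflict can occur, so it always finds a solution. However,

$$
\mathbf{Pr}(y_1=1)=\frac14+\frac14\cdot\frac12=\frac38,
$$

whereas $Q^F$ gives this event probability $1/2$. The weight $1/Q^F(\mathbf{y})$ now has mean $\frac58\cdot 8+\frac38\cdot 4=6.5$, although $|\mathbf{S}|=6$. This limits how broadly the original corollary can be read. It does not affect Theorem 1, and we make no claim about the original implementation.

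## Summary and Conclusion

We reproved the theorem of Gogate and Dechter for every satisfiable formula, fixed ordering and proposal distribution. The output follows the coins at its forks, and any other solution disobeys the coin at the fork where it leaves the output. The same two observations cover solvers that learn clauses and restart, as long as they branch in the fixed order, infer only implied literals and keep their coins throughout each run.

## References

Davis, M.; Logemann, G.; and Loveland, D. 1962. A machine program for theorem proving. *Communications of the ACM* 5:394–397.

Giunchiglia, E., and Maratea, M. 2006. Solving optimization problems with DLL. In *ECAI*.

Gogate, V., and Dechter, R. 2007. Approximate counting by sampling the backtrack-free search space. In *AAAI*.

Gogate, V., and Dechter, R. 2011. SampleSearch: Importance sampling in presence of determinism. *Artificial Intelligence* 175(2):694–729.

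Lipkin, B.; LeBrun, B.; Vigly, J. H.; *et al.* 2025. Fast controlled generation from language models with adaptive weighted rejection sampling. arXiv:2504.05410.

Motwani, R., and Raghavan, P. 1995. *Randomized Algorithms*. Cambridge University Press.

Paturi, R.; Pudlák, P.; and Zane, F. 1999. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science* 1999, Article 11.
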